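# How Many Links Does It Take to Overturn HITS?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The HITS algorithm is known to be stable when the two largest singular values of the adjacency matrix are far apart. We ask how many link changes are enough to overturn it on an arbitrary graph. For a graph with $n$ nodes, $m$ links and singular values $\sigma_1\ge\sigma_2\ge\cdots$, define the *harmonic gap* $\Delta=m\big/\sum_{l\ge2}\sigma_l^2/(\sigma_1^2-\sigma_l^2)$. We prove that within $2+O(\Delta)$ link changes of every graph there are two graphs with almost orthogonal HITS vectors. Hence stability requires $\Delta=\omega(1)$, and it requires $\sigma_1-\sigma_2=\omega(1/n)$. These conditions are sharp, and they solve a problem of Donato, Leonardi and Tsaparas. On node-transitive graphs, HITS is stable if and only if $\Delta=\omega(1)$. On general graphs, no condition on the singular values is both necessary and sufficient. We also show that HITS converges within $o(m\log n)$ iterations whenever it is stable, which is optimal up to the logarithm.

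## 1 Introduction

A ranking of Web pages is of little use if a handful of links can replace it with an unrelated one. This concern has accompanied the HITS algorithm of Kleinberg [4] from its first years, and Borodin et al. [1] made it precise with the notion of *stability*. HITS returns the principal right singular vector of the adjacency matrix, so perturbation theory supplies sufficient conditions. Ng, Zheng and Jordan [7] gave one in terms of $\sigma_1^2-\sigma_2^2$. Donato, Leonardi and Tsaparas [3] used the condition $\sigma_1-\sigma_2=\omega(1)$ in their study of product graphs, and left the search for a necessary condition as an open problem.

For real matrices the converse is easy, since a perturbation as large as the gap can exchange the first two singular vectors [7]. An adversary who edits a graph cannot do this. The adversary pays a full unit for each entry, cannot delete a missing link, and cannot insert an existing one. This leads to a quantitative question which, to our knowledge, has not been considered. *Given only the singular values of a graph, how many link changes are guaranteed to overturn HITS?*

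**Our contribution.** We answer the question with a harmonic mean $\Delta$ of all the gaps $\sigma_1^2-\sigma_l^2$. For every graph and every $\epsilon>0$, we find two graphs within $2+C_\epsilon\Delta$ link changes whose authority vectors have inner product at most $2\epsilon$ (Theorem 2). There is no assumption on degrees, connectivity or randomness. Along the way we prove the bound $2+C_\epsilon m(1-\sigma_2/\sigma_1)$ (Theorem 1), so the fraction of links that must be changed is at most of the order of the relative gap.

These bounds give necessary conditions for stability (Theorem 3). On node-transitive graphs the condition $\Delta=\omega(1)$ is also sufficient (Theorem 4). Our case studies show that the first gap alone does not decide stability, that the additive constant $2$ is optimal, and that the singular values cannot characterize stability on all graphs. Finally, the INDEGREE heuristic is the first iterate of HITS, and we show that stability forces HITS to be similar to an iterate of order $o(m\log n)$ (Theorem 5).

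## 2 Related Work

### 2.1 Theoretical study of HITS

Borodin et al. [1] proved by example that HITS is unstable on the class of all graphs. The sufficient conditions of [7, 3] are of Davis–Kahan type [2]. The closest result to ours is the converse in [7], which perturbs the co-citation matrix by a real matrix. As noted in [3], the result of that perturbation need not come from a graph. Lempel and Moran [5] observed that a small, tightly knit community can capture HITS, and Lemma 6 is a quantitative form of their observation. Peserico and Pretto [9] showed that HITS may need exponentially many iterations.

### 2.2 Sensitivity of principal eigenvectors

Segarra and Ribeiro [12] and Noschese and Reichel [8] study the response of the principal eigenvector to small changes of weights. Drastic responses to few links are known for particular constructions [6, 10]. Zhang [15] studies the ratio of the extreme entries when one edge of a regular graph is changed, and uses blown-up cycles like those of Section 5.1.

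The first-order effect of a link on the largest eigenvalue was studied by Restrepo, Ott and Hunt [11], and it guides the link deletion heuristics of Van Mieghem et al. [14]. The true effect of a deletion can be much smaller. In Section 4.2 we show that, if this happens throughout a substantial set of links, two changes already overturn HITS.

We use three classical tools: the ground state representation, nodal domains, and the spectral embedding associated with effective resistance. Section 4.3 is in the spirit of the Birman–Schwinger principle, by which a large Green function lets a weak potential create a bound state (see [13]).

## 3 The theoretical framework

A graph $G$ on $n\ge2$ nodes is given by an $n\times n$ zero-one matrix $W$. Self-links are allowed, as in the product model of [3]. The graph under study has $m\ge1$ links and singular values $\sigma_1\ge\dots\ge\sigma_n$. We write $\sigma=\sigma_1$ and $\gamma=\sigma_1-\sigma_2$. Note that $\sum_l\sigma_l^2=m$, $\sigma\ge1$ and $m\le n\sigma$. Norms are Euclidean.

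### 3.1 Weight vectors

The authority vector $a(G)$ is the limit of the normalized vectors $(W^TW)^{t-1}W^T\mathbf 1$, and the hub vector is $h(G)=Wa(G)/\sigma$. For the empty graph we take both to be uniform.

We view $G$ as a bipartite graph on $2n$ *vertices*, namely $n$ hubs and $n$ authorities, with adjacency matrix
$$B=\begin{bmatrix}0&W\\W^T&0\end{bmatrix}.$$
If $h_l,a_l$ are the singular vectors of $W$, then $B$ has eigenvalues $\pm\sigma_l$ with eigenvectors $(h_l,\pm a_l)/\sqrt2$. In particular, $x=x(G)=(h(G),a(G))/\sqrt2$ is a nonnegative unit eigenvector for $\sigma$.

For a set $F$ of hub-authority pairs, $B_F$ denotes its symmetric adjacency matrix. For a vector $y$ and a vertex set $S$, we write $y(S)=\sum_{v\in S}y_v$, and $y_S$ for the vector obtained by setting the entries outside $S$ to zero.

### 3.2 Stability and resilience

Let $\mathcal C_k(G)$ be the set of all graphs obtained from $G$ by at most $k$ link insertions and deletions.

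**Definition 1** HITS is *stable* on a sequence of graphs $G_n$, with $n\to\infty$, if for every fixed $k$ we have $\max_{G'\in\mathcal C_k(G_n)}\|a(G')-a(G_n)\|=o(1)$.

This is the $(L_2,d_2)$-stability of [1, 3], with $G'$ not confined to a class. The sufficient condition of [3] is proved in this form. If $G'$ were confined, every class with widely separated members would be trivially stable.

Throughout, we fix $0<\epsilon\le1/3$. The symbol $C_\epsilon$ denotes constants that depend only on $\epsilon$.

**Definition 2** The *resilience* $\kappa(G)$ is the least $k$ for which there exist $G',G''\in\mathcal C_k(G)$ with $\langle x(G'),x(G'')\rangle\le\epsilon$.

Such graphs satisfy $\langle a(G'),a(G'')\rangle\le2\epsilon$. Therefore one of them rotates $a(G)$ by at least $\frac12\arccos(2\epsilon)$, an angle that tends to $\pi/4$ as $\epsilon\to0$. In particular, stability implies $\kappa(G_n)=\omega(1)$. We always have $\kappa(G)\le m+1$, since $\mathcal C_{m+1}(G)$ contains every graph with a single link.

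**Definition 3** The *harmonic gap* of $G$ is
$$\Delta(G)=\frac mK,\qquad\text{where}\quad K=\sum_{l\ge2}\frac{\sigma_l^2}{\sigma_1^2-\sigma_l^2}.$$
We set $\Delta=0$ if $\gamma=0$, and $\Delta=\infty$ if $K=0$.

Thus $1/\Delta$ adds up the reciprocals of the eigengaps of $W^TW$, with weights $\sigma_l^2/m$.

## 4 The resilience of HITS on general graphs

### 4.1 Mathematical Tools

**Energy:** Let $Q(y,y')=\sigma\langle y,y'\rangle-y^TBy'$, and call $Q(y)=Q(y,y)$ the *energy* of $y$. The form $Q$ is positive semidefinite, and $Q(x,\cdot)=0$. Operations on vectors are taken entrywise.

**Lemma 1** *For all vectors $y,y'$ we have*
$$Q(y_+)\le Q(y),\qquad Q(|y|)\le Q(y),\qquad Q(\min(y,y'))\le Q(y)+Q(y').$$
*Moreover, there is a positive vector $z$, equal to $x$ on the support of $x$, such that for all $y$*
$$Q(y)\ge\sum_{\text{links }(i,j)}z_iz_j\left(\frac{y_i}{z_i}-\frac{y_j}{z_j}\right)^2.\tag{1}$$

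PROOF: Write $y=y_+-y_-$. The first two inequalities follow from $Q(y_+,y_-)\le0$. By the parallelogram law,
$$Q(\min(y,y'))+Q(\max(y,y'))=\tfrac12\big(Q(y+y')+Q(|y-y'|)\big)\le Q(y)+Q(y').$$

The support of $x$ is a union of connected components. On every other component let $z$ be a positive Perron vector of that component. Then $Bz\le\sigma z$, and the two sides of (1) differ by $\sum_v(\sigma-(Bz)_v/z_v)y_v^2\ge0$. □

**Filling a rectangle:** The next lemma controls the new principal vector after an insertion of links. It needs no assumption on the gap.

**Lemma 2** *Let $I$ be a set of hubs and $J$ a set of authorities. Let $R=B_{I\times J}$, and let $D$ be the set of links of $G$ in $I\times J$. Suppose that a vector $u$ and a number $0<\beta<1$ satisfy*
$$u(I)\ge x(I),\quad u(J)\ge x(J),\quad u^TRu>0,\quad Q(u)+u^TB_Du\le\beta^2\,u^TRu.$$
*Then $x'=x(G\cup(I\times J))$ satisfies $(1-\beta)\langle x,x'\rangle\le\langle u,x'\rangle$.*

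PROOF: The form $\tilde Q(y,y')=Q(y,y')+y^TB_Dy'$ is positive semidefinite, because $B-B_D$ has norm at most $\sigma$. Let $\sigma+\delta$ be the largest eigenvalue of the new matrix $B-B_D+R$. The test vector $u$ shows that $\delta>0$. The eigenvalue equation says that, for every $y$,
$$y^TRx'=\delta\langle y,x'\rangle+\tilde Q(y,x').\tag{2}$$

Taking $y=x'$ gives $\tilde Q(x')\le x'^TRx'$. By the Cauchy–Schwarz inequality and the inequality of the means,
$$\tilde Q(u,x')\le2\beta\sqrt{u(I)u(J)x'(I)x'(J)}\le\beta\big(u(I)x'(J)+u(J)x'(I)\big)=\beta\,u^TRx'.$$
So (2) with $y=u$ gives $(1-\beta)u^TRx'\le\delta\langle u,x'\rangle$. On the other hand, $u^TRx'\ge x^TRx'\ge\delta\langle x,x'\rangle$, by (2) with $y=x$. □

**Perturbation Theory:** For lower bounds on the resilience we use a routine local version of the Davis–Kahan bound, proved in Appendix A.

**Lemma 3** *Suppose that $\gamma>0$, and let $\Gamma$ be the pseudoinverse of $\sigma\,\mathrm{Id}-B$. Put $\chi=\max_v\Gamma_{vv}+\max_vx_v^2/\gamma$. Then $\sin\angle(x,x(G'))\le4k\chi$ for all $G'\in\mathcal C_k(G)$. In particular, HITS is stable if $\chi=o(1)$.*

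### 4.2 A bound in terms of the first gap

When $\gamma$ is small, the graph has two disjoint regions of almost maximal strength. We want to hand the ranking to either region by deleting links outside it. The difficulty is to prove that the deletions lower $\sigma$ fast enough.

For a set $D$ of links, let $\lambda(D)=\sigma-\sigma_1(G-D)$ and $p^D=x(G-D)$. By Rayleigh's principle,
$$\lambda(D)\|q\|^2\le Q(q)+q^TB_Dq\quad\text{for all }q,\text{ with equality for }q=p^D.\tag{3}$$
In particular $Q(p^D)\le\lambda(D)$.

Let $w=\epsilon^2\sigma/(16m)$. Call a hub-authority pair $(i,j)$ *heavy* if $x_ix_j\ge w$, whether or not it is a link. The eigenvalue equations give $x^TB_Dp^D=\lambda(D)\langle x,p^D\rangle\le\lambda(D)$. Hence
$$p^D_v\le\frac{\lambda(D)}{w}\,x_v\quad\text{at each end $v$ of a heavy link in $D$.}\tag{4}$$

**Lemma 4** *Let $\kappa(G)>2$ and $\tau=\epsilon^4/16$. If $e,e'$ are heavy links, possibly equal, with $\lambda(e),\lambda(e')\le\tau w$, then $p^e\le(\epsilon/4)x$ at both ends of $e'$.*

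PROOF: Let $e=(i,j)$ and $e'=(i',j')$. Since $x_ix_{j'}\cdot x_{i'}x_j\ge w^2$, one of the pairs $(i,j')$ and $(i',j)$ is heavy. Call it $f$. We claim that $f$ is a link.

Suppose that it is not, so that $e\ne e'$. Put $D=\{e,e'\}$ and $q=\min(p^e,p^{e'})$. Since $\kappa(G)>2$,
$$\epsilon<\langle p^e,p^{e'}\rangle=\langle q,\max(p^e,p^{e'})\rangle\le\sqrt2\,\|q\|.$$
By Lemma 1 and the equality case of (3), we have $Q(q)+q^TB_Dq\le\lambda(e)+\lambda(e')\le2\tau w$. Therefore $\lambda(D)\le\eta w$, where $\eta=4\tau/\epsilon^2=\epsilon^2/4$.

Let $u=(x-p^D)/(1-\eta)$. By (4), $u\ge x$ at both ends of $f$. Also
$$Q(u)\le\frac{\eta w}{(1-\eta)^2}\le2\eta w\le\eta\,u^TB_fu.$$
Apply Lemma 2 to the single pair $f$, with $\beta=\epsilon/2$. For $x'=x(G+f)$ it gives
$$(1-\beta)(1-\eta)\langle x,x'\rangle\le\langle x,x'\rangle-\langle p^D,x'\rangle.$$
So $\langle p^D,x'\rangle\le\beta+\eta\le\epsilon$. This contradicts $\kappa(G)>2$ and proves the claim.

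Each end of $e'$ is therefore joined to an end of $e$ by a path of at most two heavy links. At the ends of $e$ the ratio $p^e_v/x_v$ is at most $\tau$, by (4). Along a heavy link it changes by at most $\sqrt\tau$, by (1) and $Q(p^e)\le\tau w$. At the ends of $e'$ it is thus at most $3\sqrt\tau\le\epsilon/4$. □

**Lemma 5** *Let $\kappa(G)>2$, and let $F$ be a set of links with $\sum_{(i,j)\in F}x_ix_j\ge\epsilon^2\sigma/8$. Then some $e\in F$ has $\lambda(e)\ge c\,\sigma/m$, where $c=2^{-15}\epsilon^{10}$.*

PROOF: Suppose not. Note that $c\sigma/m=(\epsilon^4/128)\tau w$.

The links that are not heavy contribute at most $mw=\epsilon^2\sigma/16$ to the sum over $F$. Let $U$ be the set of ends of the heavy links in $F$. Then $\sigma\|x_U\|^2\ge x_U^TBx_U\ge\epsilon^2\sigma/8$. Fix a heavy link $e\in F$ and put
$$q=\left(\tfrac\epsilon2x-p^e\right)_+.$$
By Lemma 4, $q\ge(\epsilon/4)x$ on $U$, so $\|q\|^2\ge\epsilon^4/128$. By Lemma 1, $Q(q)\le Q(p^e)\le\lambda(e)$. Hence $Q(q)\le\tau w\|q\|^2$.

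Let $Y$ be the set of vertices where $q$ vanishes. We have $\langle p^e,x\rangle>\epsilon$, and the vertices outside $Y$ contribute at most $\epsilon/2$ to this inner product. So $\|x_Y\|>\epsilon/2$. The sum of $x_ix_j$ over the links that meet $Y$ is at least $\frac12x_Y^TBx=\frac\sigma2\|x_Y\|^2>mw$. Hence some heavy link $e'$ has an end $v\in Y$.

Since $q^TB_{e'}q=0$, inequality (3) gives $\lambda(e')\le\tau w$. Lemma 4 now yields $p^e_v\le(\epsilon/4)x_v$. As $x_v>0$, this contradicts $v\in Y$. □

**Theorem 1** *Every graph satisfies $\kappa(G)\le2+C_\epsilon\,m\,(1-\sigma_2/\sigma_1)$.*

PROOF: If $\sigma_2<\sigma/2$, use $\kappa(G)\le m+1$. So assume that $\sigma_2\ge\sigma/2$.

Let $y\perp x$ be an eigenvector of $B$ for $\sigma_2$. If $y$ takes both signs, then $y_+$ and $y_-$ have disjoint supports, and $y_\pm^TBy_\pm\ge\sigma_2\|y_\pm\|^2$. Otherwise $|y|$ and $x$ have these two properties. In both cases there are disjoint vertex sets $S_1,S_2$, each inducing a subgraph with largest eigenvalue at least $\sigma_2$.

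Let $N=\lfloor2m\gamma/(c\sigma)\rfloor$, and suppose that $\kappa(G)>N+2$. Fix $S\in\{S_1,S_2\}$ and start from $G_0=G$. As long as $t\le N$ and the part of $x(G_t)$ outside $S$ has norm more than $\epsilon/2$, apply Lemma 5 to $G_t$, taking for $F$ the links with an end outside $S$. This is allowed, because $\kappa(G_t)>2$ and the sum over $F$ is at least $\frac12\sigma_1(G_t)(\epsilon/2)^2$. Delete the resulting link to obtain $G_{t+1}$.

No link inside $S$ is deleted, so $\sigma_1(G_t)\ge\sigma_2\ge\sigma/2$ throughout. Each step therefore lowers $\sigma_1$ by at least $c\sigma/(2m)$, and $N+1$ steps would take it below $\sigma_2$. So the process stops at a graph in $\mathcal C_N(G)$ whose vector has norm at most $\epsilon/2$ outside $S$. The two vectors obtained from $S_1$ and $S_2$ have inner product at most $\epsilon$, a contradiction. □

### 4.3 A bound in terms of all the gaps

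We first deal with graphs in which $K$ comes mainly from small singular values.

**Lemma 6** *Every graph satisfies $\kappa(G)\le C_\epsilon\sigma^2$.*

PROOF: Let $s=\lceil2\sigma/\epsilon\rceil$. If $n<2s$, then $4s^2$ changes produce any graph. Otherwise, fill an $s\times s$ rectangle. The new largest eigenvalue $\sigma'$ is at least $s$. Outside the $2s$ vertices of the rectangle, the new vector satisfies $\sigma'x'=Bx'$, so its norm there is at most $\sigma/s\le\epsilon/2$. Doing this separately for two rectangles on disjoint vertex sets gives the required pair of graphs. □

The remaining case is that of many singular values close to $\sigma$, none of which dominates $K$. Their singular vectors may lie where $x$ vanishes, so we will use insertions.

Assume that $\gamma>0$. Let $\mathcal L=\{l\ge2:\sigma_l\ge\sigma/2\}$, $\gamma_l=\sigma-\sigma_l$ and $y^l=(h_l,a_l)/\sqrt2$. Define
$$\varphi_v=\left(\frac{y^l_v}{\sqrt{\gamma_l}}\right)_{l\in\mathcal L},\qquad\rho_v=\|\varphi_v\|,\qquad T=\sum_v\rho_v^2=\sum_{l\in\mathcal L}\frac1{\gamma_l},\qquad r=\frac{\sigma T}m,\qquad\theta=\frac6{\epsilon\sqrt\gamma}.$$
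We write $\varphi(J)=\sum_{j\in J}\varphi_j$. For a unit vector $\xi\in\mathbb R^{\mathcal L}$, the vector $u^\xi$ with entries $\langle\varphi_v,\xi\rangle$ satisfies
$$Q(u^\xi)=1,\qquad\|u^\xi\|^2\le1/\gamma.\tag{5}$$
We write $u^v$ for $u^\xi$ with $\xi=\varphi_v/\rho_v$. The *value* of a link $(i,j)$ is $\langle\varphi_i,\varphi_j\rangle$.

**Lemma 7** *There is a constant $\Lambda=\Lambda(\epsilon)>2^{15}$ such that, if $T\gamma\ge\Lambda$, then $G$ has a subgraph $H$ with the following properties.*

1. *Every link of $H$ has value at least $r/16$, and the total value is at least $\sigma T/16$.*
2. *Every vertex $v$ of $H$ has $\rho_v\ge512\,\theta\max(x_v,n^{-1/2})$, and its degree in $G$ is at most $n/32$.*
3. *For every vertex $v$ of $H$, the links of $H$ at $v$ have total value at least $\sigma\rho_v^2/16$.*

PROOF: The total value of $G$ is $\frac12\sum_{l\in\mathcal L}\sigma_l/\gamma_l\ge\sigma T/4$. First remove the links of value less than $r/16$. The remaining values are positive, and their sum is at least $3\sigma T/16$.

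Next remove the set $Z$ of vertices that violate the bound on $\rho_v$. We have $\|\rho_Z\|^2\le3(512\theta)^2$, and the loss is at most
$$\rho_Z^TB\rho\le\sigma\|\rho_Z\|\sqrt T\le C_\epsilon\sigma\sqrt{T/\gamma}.$$

Then remove the vertices whose degree in $G$ exceeds $n/32$. If $b$ hubs have such degrees and together carry $m'$ links, then $bn\le32m'$ and $m'\le\sigma\sqrt{bn}$. Hence $m'\le32\sigma^2$. The same holds for authorities, so at most $64\sigma^2$ links disappear. The squares of all values sum to at most $\sum_{l\in\mathcal L}\gamma_l^{-2}\le T/\gamma$. By Cauchy–Schwarz, the loss is at most $8\sigma\sqrt{T/\gamma}$.

For large $\Lambda$, these two losses total at most $\sigma T/16$. Finally, repeatedly remove any vertex that violates property 3. This costs at most $\sum_v\sigma\rho_v^2/16=\sigma T/16$. □

Let $N_H(v)$ be the neighborhood in $H$ of a vertex $v$ of $H$. Since $x(N_H(v))\le\sigma x_v$, Lemma 7 gives
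$$u^v_{v'}\ge\frac r{16\rho_v}\ \text{ for }v'\in N_H(v),\qquad u^v(N_H(v))\ge\frac{\sigma\rho_v}{16}\ge2\theta\,x(N_H(v)).\tag{6}$$

We now give two ways of using $H$. In the first, all the new links meet a single vertex. If no such insertion succeeds, then many of the vectors $\varphi_v$ point roughly in one direction, which is impossible when $T\gamma$ is large.

**Lemma 8** *If $T\gamma\ge\Lambda$ and $r\sigma\ge2^{14}$, then $\kappa(G)\le k$, where $k=\lceil2^{10}/r\rceil$.*

PROOF: Suppose that $\kappa(G)>k$. Call a vertex *big* if its degree in $H$ is at least $k$. We will show that
$$\sum_{\text{big hubs }i}\rho_i^2\le16/\gamma.\tag{7}$$
We may assume that a big hub exists.

*A best set of authorities.* Let $J^*$ maximize $\|\varphi(J)\|-\theta x(J)$ over all sets $J$ of at most $k$ authorities, and let $M=\|\varphi(J^*)\|$. Let $i$ be any big hub. By (6) and averaging, $N_H(i)$ has a subset $J$ of size $k$ with $u^i(J)\ge2\theta x(J)$. Therefore
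$$M\ge\|\varphi(J)\|-\theta x(J)\ge\tfrac12u^i(J)\ge\frac{kr}{32\rho_i}\ge\frac{32}{\rho_i}.\tag{8}$$

Put $\xi=\varphi(J^*)/M$, so that $u^\xi(J^*)=M$. The maximality of $J^*$ has two consequences. First, $u^\xi_j\ge\theta x_j$ for every $j\in J^*$, because $\|\varphi(J^*\setminus\{j\})\|\ge M-u^\xi_j$. Second, $\|\varphi(J)\|\le M$ for every $J\subseteq J^*$.

For a big hub $i$, let $J_1$ be the set of its neighbors in $G$ that lie in $J^*$, and let $J_0=J^*\setminus J_1$.

*The missing links.* Suppose that $u^\xi(J_0)\ge M/2$. Consider the rectangle $\{i\}\times J_0$, which contains no link, and the vector $u=(|u^i|+|u^\xi|)/\theta$. We have $u\ge x$ at $i$ and on $J_0$. By (5) and Lemma 1, $Q(u)\le4/\theta^2$. By (8), $u^TRu\ge\rho_iM/\theta^2\ge32/\theta^2$. Lemma 2 with $\beta=1/2$ gives
$$\langle x,x'\rangle\le2\|u\|\le\frac4{\theta\sqrt\gamma}\le\epsilon,$$
contrary to $\kappa(G)>k$.

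*The existing links.* Hence $P=\varphi(J_1)$ satisfies $\langle P,\xi\rangle\ge M/2\ge\|P\|/2$. By (8) it also satisfies $\rho_i\|P\|\ge16$. Keep in (1) only the links from $i$ to $J_1$, and apply Jensen's inequality. With $\alpha=\sqrt{z(J_1)/z_i}$ we obtain
$$Q(y)\ge\big(\alpha y_i-y(J_1)/\alpha\big)^2\quad\text{for all }y.$$
Applying this to all the vectors in (5) shows that $\|\alpha\varphi_i-P/\alpha\|\le1$. Therefore
$$1\ge2\rho_i\|P\|-2\langle\varphi_i,P\rangle=\rho_i\|P\|\cdot\left\|\frac{\varphi_i}{\rho_i}-\frac P{\|P\|}\right\|^2.$$
The last norm is thus at most $1/4$, and so $u^\xi_i\ge\rho_i/4$. This holds for every big hub with the same $\xi$, so (7) follows from (5).

*Counting.* The same argument applies to big authorities. The links of $H$ that meet a big vertex therefore have total value at most $\sigma\sqrt{32T/\gamma}$. The other links of $H$ form a graph of maximum degree at most $k-1\le\sigma/16$. Its adjacency matrix has norm at most $\sigma/16$, so its total value is at most $\sigma T/32$. Property 1 now gives $\sigma T/32\le\sigma\sqrt{32T/\gamma}$. Thus $T\gamma\le2^{15}$, a contradiction. □

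The second way is to make many copies of the neighborhood of one vertex.

**Lemma 9** *If $T\gamma\ge\Lambda$, then $\kappa(G)\le\sigma+2^{16}/r$.*

PROOF: The average degree of $H$ is at most $\sigma$, so some vertex $v$ of $H$ has $|N_H(v)|\le\sigma$. By symmetry, assume that $v$ is an authority. Put $I=N_H(v)$ and $A=u^v(I)$. Multiplying the two lower bounds on $A$ given by (6), we get $A^2\ge\sigma r|I|/256$. By (5), $A^2\le\sigma/\gamma$. Set
$$t=\lceil256\sigma/A^2\rceil,\qquad\alpha=A/(16\sigma).$$

Call an authority $j$ *available* if $x_j\le2/\sqrt n$ and the sum of $u^v_i$ over the neighbors $i\in I$ of $j$ in $G$ is at most $A/8$. Each condition excludes at most $n/4$ authorities. For the second, this is because the hubs in $I$ have degree at most $n/32$. By (6) and property 2, which also forces $n\ge32$,
$$t\le1+\frac{2^{16}}{\sigma\rho_v^2}\le1+\frac n{4\sigma\theta^2}\le\frac n2.$$
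So we can choose a set $J$ of $t$ available authorities.

Fill $I\times J$, and let $y=|u^v|+\alpha\mathbf 1_J$. In the notation of Lemma 2,
$$y^TRy\ge2At\alpha=\frac{tA^2}{8\sigma}\ge32,\qquad Q(y)\le2+2\sigma t\alpha^2\le\tfrac18y^TRy,\qquad y^TB_Dy\le\tfrac18y^TRy.$$
We have $y(I)\ge\theta x(I)$ by (6). We have $y(J)\ge\theta x(J)$ because $\alpha\ge\rho_v/256\ge2\theta/\sqrt n$. Finally $t\alpha^2\le\alpha^2+1/\sigma\le2/\gamma$, so $\|y\|\le3/\sqrt\gamma$.

Lemma 2 with $u=y/\theta$ and $\beta=1/2$ gives $\langle x,x'\rangle\le6/(\theta\sqrt\gamma)=\epsilon$. The number of new links is at most
$$|I|t\le\sigma+256\sigma|I|/A^2\le\sigma+2^{16}/r.\qquad\square$$

We can now prove the main result.

**Theorem 2** *Every graph satisfies $\kappa(G)\le2+C_\epsilon\,\Delta(G)$.*

PROOF: If $\gamma=0$, use Theorem 1. If $K=0$, there is nothing to prove.

The terms with $\sigma_l<\sigma/2$ contribute at most $4m/(3\sigma^2)$ to $K$. If they make up at least half of $K$, then $\sigma^2\le8\Delta/3$, and Lemma 6 applies. The other terms contribute at most $\sigma T/2$. So in the remaining case $K\le\sigma T$, that is, $1/r\le\Delta$.

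If $T\gamma<\Lambda$, then $m\gamma/\sigma\le\Lambda/r\le\Lambda\Delta$, and Theorem 1 applies. If $T\gamma\ge\Lambda$ and $r\sigma\ge2^{14}$, then Lemma 8 gives $\kappa(G)\le1+2^{10}\Delta$. If $T\gamma\ge\Lambda$ and $r\sigma<2^{14}$, then Lemma 9 gives $\kappa(G)\le2^{17}\Delta$. □

### 4.4 Conditions for the stability of HITS

**Theorem 3** *If HITS is stable on a sequence of graphs, then*
$$\Delta=\omega(1),\qquad1-\sigma_2/\sigma_1=\omega(1/m),\qquad\sigma_1-\sigma_2=\omega(1/n).$$

PROOF: Stability implies $\kappa=\omega(1)$. Apply Theorems 2 and 1, and use $m\le n\sigma$. □

A graph is *node-transitive* if its automorphisms act transitively on the nodes. For such graphs the first condition is exact. It amounts to replacing the smallest gap in the sufficient condition of [3] by the harmonic mean of the gaps.

**Theorem 4** *For a sequence of node-transitive graphs, the following are equivalent.*

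1. *HITS is stable.*
2. *$\Delta=\omega(1)$.*
3. *$\frac1n\sum_{l\ge2}(\sigma_1-\sigma_l)^{-1}=o(1)$.*

*Moreover, every node-transitive graph satisfies $\kappa(G)\ge\min(\Delta,\sigma)/32$.*

PROOF: Theorem 3 shows that 1 implies 2. For the other claims we may assume that $\gamma>0$. The graph is regular of degree $\sigma$, so $m=n\sigma$ and $x_v^2=1/(2n)$. We have
$$\frac1n\sum_{l\ge2}\frac\sigma{\sigma^2-\sigma_l^2}=\frac{K+n-1}{n\sigma}=\frac1\Delta+\frac{1-1/n}\sigma.\tag{9}$$
Since $K\ge n/\sigma-1$, either $\sigma>n/2$ or $\Delta\le2\sigma^2$. So condition 2 implies $\sigma=\omega(1)$. The left side of (9) is within a factor $2$ of the quantity in condition 3. Hence 2 and 3 are equivalent.

The diagonal of $\Gamma$ is constant on the hubs and constant on the authorities. The two constants agree, because each eigenvector $(h_l,\pm a_l)/\sqrt2$ has half of its mass on each side. Therefore, by (9),
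$$\Gamma_{vv}=\frac{\operatorname{tr}\Gamma}{2n}=\frac1{2n}\left(\frac1{2\sigma}+\sum_{l\ge2}\frac{2\sigma}{\sigma^2-\sigma_l^2}\right)\le\frac1\Delta+\frac1\sigma.$$
Also $x_v^2/\gamma\le\operatorname{tr}\Gamma/(2n)$. Thus $\chi\le4/\min(\Delta,\sigma)$, and Lemma 3 shows that 2 implies 1.

If $k\le\min(\Delta,\sigma)/32$, the same lemma places all the vectors $x(G')$ with $G'\in\mathcal C_k(G)$ within angle $\pi/6$ of $x$. Their pairwise inner products are then at least $1/2>\epsilon$. □

## 5 Case studies

### 5.1 Blown-up tori

Fix $d\ge1$. For $L\ge3$ and $s\ge1$, place $s$ nodes at every point of $\mathbb Z_L^d$. Link each node at $p$ to each node at $p'$ whenever $p'-p\in\{0,1\}^d$. This graph is node-transitive, with $n=sL^d$, $\sigma=2^ds$ and $m=2^ds^2L^d$.

Apart from zeros, its squared singular values are $\sigma^2c_\ell$, where $c_\ell=\prod_{i=1}^d\cos^2(\pi\ell_i/L)$ and the integers $\ell_i$ lie in $(-L/2,L/2]$. We have $1-c_\ell=\Theta(\|\ell\|^2/L^2)$, and $c_\ell\ge4^{-d}$ when all $|\ell_i|\le L/3$. Summing $c_\ell/(1-c_\ell)$ over $\ell\neq0$ and applying Theorem 4 gives the following.

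| dimension | $m(1-\sigma_2/\sigma_1)$ | $\Delta$ | HITS is stable if and only if |
|---|---|---|---|
| $d=1$ | $\Theta(s^2/L)$ | $\Theta(s^2/L)$ | $s^2=\omega(L)$ |
| $d=2$ | $\Theta(s^2)$ | $\Theta(s^2/\log L)$ | $s^2=\omega(\log L)$ |
| $d\ge3$ | $\Theta(s^2L^{d-2})$ | $\Theta(s^2)$ | $s=\omega(1)$ |

For $d=1$ and $s\le L\le s^2$ we get $\kappa=\Theta(s^2/L)=\Theta(n\gamma)$, so Theorems 1 and 2 are tight. Since $s^2/L$ may tend to infinity arbitrarily slowly, none of the three rates in Theorem 3 can be improved.

For $d=2$, let $s\to\infty$ with $s^2=o(\log L)$. The two conditions of Theorem 3 on the first gap hold, yet $\kappa\le2$ for large $n$. Here the instability is detected only by the rest of the spectrum.

### 5.2 Graphs with a large gap

A change of $k$ links perturbs $B$ by a matrix of norm at most $\sqrt k$. The new vector therefore satisfies
$$Q(x')\le2\sqrt k,\tag{10}$$
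and so $\gamma\sin^2\angle(x,x')\le2\sqrt k$. If $\sigma_2\le\sigma/2$, this and Lemma 6 give $\kappa=\Theta(\sigma^2)$. If also $m\ge2\sigma^2$, then $K=\Theta(m/\sigma^2)$, so $\kappa=\Theta(\Delta)$ and Theorem 2 is tight again.

Product graphs that satisfy Assumption 1 of [3] have $\sigma_2=o(\sigma_1)$ with high probability, by the proof of Theorem 4 there. Their resilience is thus $\Theta(\sigma_1^2)$ with high probability.

### 5.3 Disjoint communities

Let $\mathbf J_s$ be the $s\times s$ all-ones matrix. We first show that the angle $\pi/4$ and the additive constant $2$ cannot be improved, even when $\Delta=0$.

**Proposition 1** *For $W=\operatorname{diag}(\mathbf J_s,\mathbf J_s)$, no $o(s^2)$ changes rotate the authority vector by more than $\pi/4+o(1)$. For $W=\operatorname{diag}(\mathbf J_s,\mathbf J_s,\mathbf J_s)$ and large $s$, we have $\kappa=2$.*

PROOF: In both cases $x$ is uniform. By (10), after $o(s^2)$ changes $x'$ is within $o(1)$ of a nonnegative combination of the uniform vectors on the blocks. This proves the first claim.

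With three blocks, one deletion makes $x'$ uniform on the two other blocks. One insertion joins two blocks into a single component, which then carries $x'$. This component has an automorphism that exchanges the two blocks, and hubs with authorities. So $x'$ is within $o(1)$ of the uniform vector on these two blocks. All inner products between vectors of graphs in $\mathcal C_1(G)$ are thus at least $1/2-o(1)$. Hence $\kappa>1$, and $\kappa\le2$ by Theorem 1. □

Next we show that no spectral criterion extends Theorem 4 to all graphs.

**Proposition 2** *There are two sequences of graphs with the same sizes and singular values such that HITS is stable on one and unstable on the other.*

PROOF: Pad both graphs with isolated nodes to size $2s^2$. The first has matrix $\operatorname{diag}(\mathbf J_s,\mathbf J_{s-1})$. The second consists of two disjoint stars: a node $j$ with $s^2$ incoming links, and a node $i$ with $(s-1)^2$ outgoing links. In both, the nonzero singular values are $s$ and $s-1$.

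The first graph has $\chi=O(1/s)$, so HITS is stable by Lemma 3. In the second, $a(G)$ is the indicator vector of $j$. Insert the link $(i,j)$. In the basis formed by $a(G)$ and the uniform unit vector on the old targets of $i$, the new co-citation matrix is
$$\begin{bmatrix}s^2+1&s-1\\s-1&(s-1)^2\end{bmatrix}.$$
Its principal eigenvector makes an angle $\pi/8-o(1)$ with $a(G)$. □

## 6 Similarity of HITS and its iterates

Let $a^{(t)}$ be the normalized vector $(W^TW)^{t-1}W^T\mathbf 1$, so that $a^{(1)}$ is the output of INDEGREE. Following [1, 3], HITS is *similar* to its $t$-th iterate on a sequence of graphs if $\|a^{(t)}-a(G)\|=o(1)$. Those papers derive stability from similarity. Theorem 1 gives an implication in the other direction, and shows that exponentially slow convergence of the weights [9] can occur only when two link changes suffice to overturn HITS.

**Theorem 5** *If $\kappa(G)\ge3$, then $\|a^{(t)}-a(G)\|\le n^{-1/2}$ for all $t\ge C_\epsilon\,m\ln n/\kappa(G)$. In particular, whenever HITS is stable, it is similar to its $t$-th iterate for some $t=o(m\log n)$. Conversely, for $q\to\infty$ arbitrarily slowly, there are graphs on which HITS is stable but is not similar to any iterate with $t\le m/q$.*

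PROOF: We use the expansion from Proposition 1 of [3]. Let $H_l=\langle h_l,\mathbf 1\rangle$. Then $a^{(t)}$ is proportional to $\sum_l\sigma_l^{2t-1}H_la_l$, so
$$\tan^2\angle(a^{(t)},a(G))=\sum_{l\ge2}\left(\frac{\sigma_l}\sigma\right)^{4t-2}\frac{H_l^2}{H_1^2}.\tag{11}$$
Since $H_1\ge1$ and $\sum_lH_l^2=n$, the right side is at most $ne^{-2t\gamma/\sigma}$. If $\kappa\ge3$, then Theorem 1 gives $\gamma/\sigma\ge\kappa/(C_\epsilon m)$. The first two claims follow.

For the last claim, let $s\ge4$ and $1\le q\le s$. Take $W=\operatorname{diag}(\mathbf J_s,\mathbf J_s-P)$, where $P$ is a diagonal zero-one matrix with $q$ ones. Then
$$\sigma=s,\qquad s-q/s\le\sigma_2\le\sqrt{s^2-q},\qquad\sigma_3\le1.$$
So $q/(2s)\le\gamma\le q/s$. The vectors $h_2,a_2$ are the principal singular vectors of the second block, and their entries lie between $0$ and $\sqrt s/\sigma_2\le2/\sqrt s$. It follows that $\chi=O(1/q)$, so HITS is stable when $q\to\infty$.

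It also follows that $H_2\ge\sqrt s/2=H_1/2$. The right side of (11) is therefore at least $\frac14(1-q/s^2)^{4t}$. This is bounded away from zero for $t\le m/q\le2s^2/q$. □

## 7 Conclusions

We have bounded the number of link changes needed to overturn HITS by $2+O(\Delta)$ on every graph. The resulting necessary condition for stability is sharp, and it is exact on node-transitive graphs. By Proposition 2, a characterization for all graphs would have to use more than the singular values.

Several questions remain. We do not know whether the logarithm in Theorem 5 can be removed for stable sequences. Our constants are polynomial in $1/\epsilon$, and we have not optimized them. It would also be interesting to know how well the resilience of a given graph can be approximated in polynomial time.

## A Proof of Lemma 3

PROOF: We may assume that $k\chi\le1/4$. Put $g=\max_v\Gamma_{vv}$ and $b=\max_vx_v$. Let $B+E$ be the matrix of $G'$, so that $E$ has at most $2k$ nonzero entries, each equal to $\pm1$.

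Write $x'=x(G')=\mu x+y$, with $y\perp x$ and $\mu^2=1-\|y\|^2$. Then $\|y\|^2\le Q(y)/\gamma$. By Cauchy–Schwarz, $y_v^2\le gQ(y)$ for every vertex $v$.

The vector $x'$ maximizes the Rayleigh quotient of $B+E$. Comparing it with $x$ gives
$$
\begin{aligned}
Q(y)&\le x'^TEx'-x^TEx=-\|y\|^2x^TEx+2\mu\,x^TEy+y^TEy\\
&\le2k\chi\,Q(y)+4kb\sqrt{gQ(y)}.
\end{aligned}
$$
Hence $\sqrt{Q(y)}\le8kb\sqrt g$, and
$$\sin\angle(x,x')=\|y\|\le8k\sqrt{g\,b^2/\gamma}\le4k\chi.$$
The claim about stability follows from $\|a(G')-a(G)\|\le\sqrt2\,\|x'-x\|\le2\|y\|$. □
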